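# Sharp Reachability Margins for Slow-State Control of a Class of Two-Timescale Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirsch and Herbert showed that, for a class of two-timescale games with stable affine fast dynamics, a reduced value function approximates the backward reachable set up to a margin that vanishes with the timescale parameter $\varepsilon$. They asked when feedback computed from the reduced model is also nearly optimal. Under their assumptions, on a fixed horizon and a compact set of initial states, we determine the worst-case order of the margin that a controller needs. It is $\varepsilon$ if the full state is measured and $\varepsilon^{1/2}$ if only the history of the slow state is measured. For memoryless slow-state feedback with sampling period $h$ it is $h^{1/2}+\min\{1,\varepsilon/h\}$, hence $\varepsilon^{1/3}$ at the best period. For memoryless slow-state feedback in continuous time it does not vanish. When the reduced dynamics are separated with convex velocity sets, the exponents $1/2$ and $1/3$ become $2/3$ and $1/2$. The lower bounds hold in two explicit systems with two slow and two fast states.

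## I. INTRODUCTION

Hamilton-Jacobi reachability (HJR) produces both a set of winning states and a feedback law that wins from them. Its cost grows exponentially with the state dimension, so eliminating fast variables before solving the game is attractive.

Hirsch and Herbert [1] justified this step for a class of singularly perturbed (SP) systems that is common in biochemistry. For any margin $\eta>0$ and all small $\varepsilon$, every state in a given compact set with reduced value below $-\eta$ is winning in the full game. They also simulated the gradient feedback of the reduced value function, which ignores the fast state, and left its justification open.

The two questions differ because the fast state is typically not measured. We show that they also have different answers. The margin for the set can be taken of order $\varepsilon$, but slow-state controllers can need much more, and the gradient feedback can fail for every small $\varepsilon$.

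### A. Background and prior work

The convergence theorem in [1] rests on Gaitsgory's theory [2] and gives no rate. Reduced-order controller design is classical for linear-quadratic problems [3], [4]. Di Gregorio, Carnevale and Notarstefano [5] recently lifted reduced safety certificates to nonlinear SP systems, assuming a smooth barrier function and a Lipschitz feedback. Hu, Kong and Yang [6] showed that an accurate reduced value need not give an accurate route in a navigation problem.

Our analysis treats the fast state as a measurement error, and several ideas come from that literature. Krasovskii and Subbotin [7] introduced control with a guide to tolerate such errors. Our $\varepsilon^{1/2}$ upper bound is their argument with the errors tracked. The $h^{1/2}$ rate for time discretization is also classical [8]. In stabilization, small errors can defeat discontinuous feedback [9], and sampling slowly relative to the error restores robustness [10], [11].

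The closest sharp result we know is due to Rote [12] (see also [13]). In equal-speed Euclidean pursuit with unit position error, the distance grows like $t^{1/3}$. After rescaling, this is the exponent $2/3$ for one particular game. We extend the upper bound to all separated nonlinear games in the class, and show that the exponent drops to $1/2$ without separation.

The projection step in our guide is related to the regularized extremal shift of [14]. Our lower bounds borrow random signs from online prediction [15] and bounded martingales from repeated games [16].

### B. Contributions

First, we establish the following worst-case orders of the margin under the assumptions of [1].

| Information used by the controller | General | Separated |
|---|---|---|
| Full state | $\varepsilon$ | $\varepsilon$ |
| Slow state, with memory | $\varepsilon^{1/2}$ | $\varepsilon^{2/3}$ |
| Slow state, memoryless, period $h$ | $h^{1/2}+\min\{1,\varepsilon/h\}$ | $h+\min\{1,\varepsilon/h\}$ |
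| The same, at the best $h$ | $\varepsilon^{1/3}$ | $\varepsilon^{1/2}$ |
| Slow state, memoryless, continuous time | $1$ | $1$ |

Second, we show that one system attains every entry of each column. It needs only an arbitrarily small uncertainty in two fast rate constants, which do not appear in the reduced model. Third, we give an example in which the gradient feedback of [1] is exactly optimal for the reduced model, yet fails for the SP system from a fixed open set of slow states.

## II. SYSTEM DESCRIPTION

### A. Singularly perturbed system

Fix a horizon $[0,T]$ and non-empty compact sets $\mathcal U,\mathcal D$. Control and disturbance signals are measurable functions with values in these sets. Following [1], consider

$$
\dot z=f(z,u,d)+M(z)A(z,u,d)y,\qquad \varepsilon\dot y=g(z,u,d)+A(z,u,d)y, \tag{1}
$$

with slow state $z\in\mathbb R^{n_z}$ and fast state $y\in\mathbb R^{n_y}$. The reduced model is

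$$
\dot{\bar z}=F(\bar z,u,d),\qquad F:=f-Mg. \tag{2}
$$

**Assumption 1 (Regularity).** The maps $f,g,M,A$ are continuous, and locally Lipschitz in $z$ uniformly in $(u,d)$. The maps $M,A$ are bounded, and $f,g$ grow at most linearly in $z$.

**Assumption 2 (Stability).** Some symmetric $P\succ0$ satisfies $A^\top P+PA\prec0$ at every $(z,u,d)$.

**Assumption 3 (Isaacs' condition).** For all $z$ and $\lambda$, $\min_u\max_d\lambda\cdot F=\max_d\min_u\lambda\cdot F$.

We call the system *separated* if $F=F^1(z,u)+F^2(z,d)$ and the sets $F^1(z,\mathcal U)$ and $F^2(z,\mathcal D)$ are convex for each $z$. This covers reduced models that are jointly affine in $(u,d)$ with convex input sets.

### B. Value functions

The target is $\mathcal S=\{\ell<0\}$, where $\ell:\mathbb R^{n_z}\to\mathbb R$ is bounded and Lipschitz. For (1) started at $(z,y)$ at time $t$, let

$$
V_\varepsilon(t,z,y)=\sup_\gamma\inf_u\ell(z(T)).
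$$

Here $\gamma$ ranges over non-anticipative maps from control signals to disturbance signals. Define $\bar V(t,z)$ in the same way from (2). The backward reachable set (BRS) consists of the initial states from which, for every $\gamma$, some $u$ gives $z(T)\in\mathcal S$.

### C. Controllers and margins

Fix non-empty compact sets $\mathcal Z,\mathcal Y$ of initial states. We consider four classes of controllers, all of which may depend on $\varepsilon$ and on all the problem data.

- A *full-state controller* has finitely many update times $t_j$, starting at $t_0=0$. At $t_j$ it selects the control signal up to the next update, as an arbitrary function of $(z,y)|_{[0,t_j]}$.
- A *slow-state controller* does the same using only $z|_{[0,t_j]}$.
- A *sampled law* with period $h=T/N$ applies $u=\kappa_j(z(t_j))$ on $[t_j,t_{j+1})$, where $t_j=jh$ and the maps $\kappa_j$ are arbitrary.
- A *continuous-time law* applies $u(t)=\kappa(t,z(t))$, where $\kappa$ is Borel.

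A controller *fails* from $(z,y)$ if, for some disturbance signal, the closed loop has a Carathéodory solution with $z(T)\notin\mathcal S$.

**Definition 1.** The *margin* of a controller is the infimum of those $\eta\ge0$ for which it fails from no $(z,y)\in\mathcal Z\times\mathcal Y$ with $\bar V(0,z)<-\eta$. The infima of the margin over the four classes are $\eta_{\rm full}$, $\eta_{\rm slow}$, $\eta_{\rm samp}(h)$ and $\eta_{\rm cont}$.

A guarantee $\ell(z(T))\le\bar V(0,z(0))+E$ gives margin at most $E$. A failure from a state with $\bar V\le-G$ gives margin at least $G$. Every margin is at most $\sup|\ell|$.

## III. RESULTS

Throughout, $C$ denotes constants that depend only on the system, $\ell$, $T$, $\mathcal Z$ and $\mathcal Y$. We set

$$
(\alpha,\beta)=(1/2,\,1/2)\ \text{ in general},\qquad(\alpha,\beta)=(2/3,\,1)\ \text{ for separated systems}.
$$

We begin with two lemmas, proved in the Appendix. The first uses a nonlinear version of the usual decoupling coordinate [3].

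**Lemma 1.** Suppose Assumptions 1 and 2 hold, and let $w=z-\varepsilon M(z)y$. For all small $\varepsilon$, all initial states in $\mathcal Z\times\mathcal Y$ and all signals, $z$ and $w$ stay in a fixed ball $B$, and almost everywhere

$$
|w-z|\le C\varepsilon,\qquad|\dot w-F(w,u,d)|\le C\varepsilon,\qquad|z-\bar z|\le C\varepsilon.
$$

Here $\bar z$ solves (2) with the same signals and $\bar z(0)=z(0)$. It also stays in $B$.

Thus $z$ is a noisy measurement of a state $w$ that nearly follows the reduced model.

For the upper bounds, we compose $F$ in its first argument with the projection onto $B$. This makes $F$ bounded and globally Lipschitz in $z$. It preserves Assumption 3, separation, Lemma 1 and the values of $\bar V(0,\cdot)$ on $\mathcal Z$.

**Lemma 2.** Suppose Assumptions 1–3 hold. Let $h=T/N$, $t_j=jh$ and $\mu,\nu\ge0$, and let $w$ satisfy $|\dot w-F(w,u,d)|\le\mu$. A controller is given $x_0$ with $|x_0-w(0)|\le\mu$, and at each $t_j$ it receives $\hat w_j$ with $|\hat w_j-w(t_j)|\le\nu$. Using these data causally, with controls that are constant on each $[t_j,t_{j+1})$, it can guarantee

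$$
\ell(w(T))\le\bar V(0,x_0)+C\big(\mu+\sqrt{h+\nu}\big). \tag{3}
$$

If the system is separated, it can guarantee

$$
\ell(w(T))\le\bar V(0,x_0)+C\big(\mu+h+\nu/\sqrt h\big). \tag{4}
$$

**Theorem 1 (Upper bounds).** Suppose Assumptions 1–3 hold. For all small $\varepsilon$ and all $h=T/N$, we have $|V_\varepsilon(0,z,y)-\bar V(0,z)|\le C\varepsilon$ on $\mathcal Z\times\mathcal Y$, and

$$
\eta_{\rm full}\le C\varepsilon,\qquad\eta_{\rm slow}\le C\varepsilon^\alpha,\qquad\eta_{\rm samp}(h)\le C\big(h^\beta+\min\{1,\varepsilon/h\}\big).
$$

*Proof.* The bound on the values holds because $|z-\bar z|\le C\varepsilon$ for every pair of signals.

Next apply Lemma 2 with $x_0=z(0)$ and $\mu=C\varepsilon$. A full-state controller can compute $w$, so it takes $\nu=0$ and $h\asymp\varepsilon^2$ in (3). A slow-state controller takes $\hat w_j=z(t_j)$ and $\nu=C\varepsilon$. It uses $h\asymp\varepsilon$ in (3), or $h\asymp\varepsilon^{2/3}$ in (4). Since $|z(T)-w(T)|\le C\varepsilon$, the first two margin bounds follow.

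For sampled laws, let $\Phi(x,u,d)$ be the solution of (2) after time $h$, starting from $x$ with constant control $u$ and disturbance signal $d$. Set $W_N=\ell$ and

$$
Q_j(x,u)=\sup_dW_{j+1}(\Phi(x,u,d)),\qquad W_j(x)=\inf_{u\in\mathcal U}Q_j(x,u).
$$

If $L$ is a Lipschitz constant of $F$, every $W_j$ has Lipschitz constant at most $e^{LT}\operatorname{Lip}(\ell)$.

Play the controller of Lemma 2 in the reduced model, with $\mu=\nu=0$. For any $\delta>0$, the disturbance can ensure $W_{j+1}(\bar z(t_{j+1}))\ge W_j(\bar z(t_j))-\delta$ at each step. Hence $W_0\le\bar V(0,\cdot)+Ch^\beta$.

Now choose $\kappa_j$ with $Q_j(x,\kappa_j(x))\le W_j(x)+\varepsilon$, and apply this law to (1). By Lemma 1 and Grönwall's inequality, $z(t_{j+1})$ lies within $C\varepsilon$ of $\Phi(z(t_j),\kappa_j(z(t_j)),d)$. Therefore

$$
W_{j+1}(z(t_{j+1}))\le W_j(z(t_j))+C\varepsilon.
$$

Summing gives $\ell(z(T))\le\bar V(0,z(0))+Ch^\beta+CN\varepsilon$. The bound $\sup|\ell|$ on all margins completes the proof. ∎

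The main result is that none of these bounds can be improved. Its proof is in the Appendix.

**Theorem 2 (Lower bounds).** Consider the two systems of Section IV-A, with any rate uncertainty $\theta\in(0,1)$. Both satisfy Assumptions 1–3 and have $n_z=n_y=2$, $T=1$ and a single initial fast state. Use $(\alpha,\beta)=(1/2,1/2)$ for System I, and $(\alpha,\beta)=(2/3,1)$ for System II, which is separated. For all $\varepsilon\in(0,1/4]$ and all $h=1/N$,

$$
\eta_{\rm full}\ge\varepsilon,\qquad\eta_{\rm slow}\ge\frac{\varepsilon^\alpha}{20},\qquad\eta_{\rm samp}(h)\ge\frac{h^\beta+\min\{1,\varepsilon/h\}}{12},\qquad\eta_{\rm cont}\ge\frac3{16}.
$$

Moreover, some state in $\mathcal Z\times\mathcal Y$ with $\bar V(0,z)=-\varepsilon$ lies outside the BRS.

Optimizing over $h$ in the two theorems gives the remaining row of the table.

**Corollary 1.** Under Assumptions 1–3, a period $h\asymp\varepsilon^{1/(1+\beta)}$ gives $\eta_{\rm samp}(h)=O(\varepsilon^{\beta/(1+\beta)})$. For Systems I and II, no period gives a better order. For these systems, as $\varepsilon\to0$, we have $\eta_{\rm samp}(h)\to0$ if and only if $h\to0$ and $\varepsilon/h\to0$.

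**Remark 1.** Margins concern one controller that serves all of $\mathcal Z\times\mathcal Y$, as is usual in HJR. In the lower bounds $\min\{1,\varepsilon/h\}$ and $3/16$, the failing initial state depends on the law. In the other lower bounds it does not.

## IV. EXAMPLES

### A. Two conversion reactions with uncertain rates

Two intermediates $y_i$ are rapidly converted into products $z_i$, which are consumed at a constant rate:

$$
\dot z_i=r_iy_i-b,\qquad\varepsilon\dot y_i=b+F_i(u,d)-r_iy_i,\qquad i=1,2. \tag{5}
$$

The disturbance consists of $d$ and the rate constants $r_i\in[1-\theta,1+\theta]$. We take $b=2+5/\theta$. The same conversion step appears in the genetic circuit of [1].

System (5) has the form (1) with $M=-I$ and $A=-\operatorname{diag}(r_1,r_2)$. Its reduced dynamics are $F(u,d)$, which do not involve $r$. We use two choices of $F$.

- **System I:** $F=(d,\,ud)$ with $u,d\in[-1,1]$.
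- **System II:** $F=d-u$, with $d$ in the closed unit disc and $u$ in the part of that disc where $u_1\le1/\sqrt2$.

Assumptions 1 and 2 hold, with $P=I$. Assumption 3 follows from the minimax theorem. In both systems $|F_i|\le2$.

Two disturbances will recur. The *idle* disturbance, $d=0$ in System I and $d=u$ in System II, gives $F=0$. The *pushing* disturbance $d^\circ$, equal to $1$ in System I and $(1,0)$ in System II, gives $F_1(u,d^\circ)\ge1/4$ for every $u$.

Let $T=1$, $\mathcal Z=[-13,13]^2$ and $\mathcal Y=\{(b,b)\}$. Let $\ell$ be the truncation to $[-10,10]$ of

$$
\ell_0(z)=\varphi(z_1)-|z_2|,\qquad\varphi(s)=\min\{s,\,4+|s-12|\}.
$$

We use two corners of the target, at the origin and at $c=(12,-4)$. For $x\in[-4,4]^2$,

$$
\ell(x)=x_1-|x_2|,\qquad\ell(c+x)=|x_1|+x_2. \tag{6}
$$

**Lemma 3.** In both systems, $\bar V(t,\cdot)=\ell$ for all $t$.

The proof is in the Appendix. The next lemma shows that the rate constants let the disturbance display any Lipschitz path of moderate speed near the reduced trajectory.

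**Lemma 4.** Let $\dot w=F(u,d)$ for some signals $u,d$. Let $z$ be Lipschitz, with

$$
z(0)=w(0),\qquad|\dot z_i|\le3,\qquad|w_i-z_i|\le2\varepsilon.
$$

Then $z$ is the slow trajectory of (5) for these signals, for $y(0)=(b,b)$ and for some admissible signal $r$.

*Proof.* Put $y_i=b+(w_i-z_i)/\varepsilon$ and $r_i=(b+\dot z_i)/y_i$. Both equations in (5) hold, and

$$
|r_i-1|=\frac{|\dot z_i-(w_i-z_i)/\varepsilon|}{y_i}\le\frac5{b-2}=\theta.\qquad∎
$$

### B. Failure of the gradient feedback

The law proposed in [1] is $u^*\in\arg\min_u\max_d\nabla_z\bar V\cdot F$. In System I on $[-4,4]^2$, it is $u^*=\operatorname{sign}z_2$. Either sign may be used at $z_2=0$.

**Proposition 1.** In System I, let $0<z_2(0)<1/4$ and $-1/2<\ell(z(0))<0$. In the reduced model, $u^*$ guarantees the value $\bar V(0,z(0))<0$ under every sampling period. In the SP system, the continuous-time law $u^*$ fails from $(z(0),(b,b))$ for every $\varepsilon\in(0,1/4]$.

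*Proof.* In the reduced model, $z_1-uz_2$ is constant while $u=\pm1$ is held. It equals $\ell$ at the sampling time and is at least $\ell$ afterwards. Thus $\ell$ does not increase from one sample to the next.

For the SP system, take $d=-1$ and $z=w$ until time $t_*=z_2(0)$. At that time $z=(\ell(z(0)),0)$.

Afterwards take $d=1$ and $z_1=w_1$. Let $z_2$ be the triangular wave of slope $\pm1$ and amplitude $\varepsilon$ that starts upward from zero. Then $\dot w_2=\operatorname{sign}z_2$, so $w_2$ oscillates between $0$ and $2\varepsilon$. Checking the four quarter-periods gives $|w_2-z_2|\le2\varepsilon$.

By Lemma 4, this is a closed-loop trajectory of (5). It satisfies

$$
\ell(z(1))\ge\ell(z(0))+1-t_*-\varepsilon>0.\qquad∎
$$

The control switches only finitely often along this trajectory, so the failure involves neither sliding modes nor tie-breaking.

## V. CONCLUSION

For the class in [1], the reduced value function locates the BRS with a margin of order $\varepsilon$, and this order is optimal. Controllers that see only the slow state can need margins of order $\varepsilon^{1/2}$ with memory, and $\varepsilon^{1/3}$ with memoryless sampled feedback. Memoryless slow-state feedback can be made nearly optimal throughout the class, but in the worst case only by sampling slowly relative to the fast dynamics. We have not determined the optimal constants, or the exponents for narrower classes such as affine models with box constraints.

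## APPENDIX

### A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* By linear growth, all reduced trajectories from $\mathcal Z$ stay in a ball $\{|z|\le R\}$. Stop the SP trajectory if $|z|$ reaches $R+1$.

Until then, compactness gives $A^\top P+PA\preceq-aI$ for some $a>0$, so

$$
\varepsilon\tfrac{d}{dt}(y^\top Py)\le-a|y|^2+C|y|.
$$

Hence $|y|\le C$ and $|\dot z|\le C$, uniformly in $\varepsilon$. The map $t\mapsto M(z(t))$ is therefore Lipschitz with constant $C$. The terms $MAy$ cancel in $\dot w$, leaving

$$
\dot w=F(z,u,d)-\varepsilon\big(\tfrac{d}{dt}M(z)\big)y.
$$

This gives the first two estimates, and Grönwall's inequality gives the third. For small $\varepsilon$, the third estimate prevents $|z|$ from reaching $R+1$. We may take $B=\{|z|\le R+2\}$. ∎

*Proof of Lemma 2.* For bounded Lipschitz dynamics, the dynamic programming principle [17, Theorem 3.1] states that

$$
\bar V(t,x)=\sup_\gamma\inf_u\bar V(t+h,\bar z(t+h)).
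$$

The controller simulates a guide $x_j$, starting from $x_0$. At time $t_j$ it chooses a constant $d_j\in\mathcal D$, as specified below. By the principle above, there is a control signal $v_j$ such that the reduced trajectory driven by $(v_j,d_j)$ takes $x_j$ to a point $x_{j+1}$ with

$$
\bar V(t_{j+1},x_{j+1})\le\bar V(t_j,x_j)+h^2.
$$

Thus $\ell(x_N)\le\bar V(0,x_0)+Th$, and it suffices to bound $e_N$, where $e_j=w(t_j)-x_j$.

Let $\hat e_j=\hat w_j-x_j$, and let $u_j$ be the control applied to the real system. Freezing the state at $x_j$ gives $e_{j+1}=e_j+I_j+\omega_j$, where

$$
I_j=\int_{t_j}^{t_{j+1}}\big[F(x_j,u_j,d(s))-F(x_j,v_j(s),d_j)\big]ds,\qquad|\omega_j|\le Ch(|e_j|+h+\mu).
$$

We will use the inequality

$$
|p+q|^2\le(1+h)|p|^2+(1+1/h)|q|^2. \tag{7}
$$

*General case.* Let $(u_j,d_j)$ be a saddle point of $\hat e_j\cdot F(x_j,\cdot,\cdot)$, which exists by Assumption 3. Then $\hat e_j\cdot I_j\le0$. Since $|I_j|\le Ch$, we get $|e_j+I_j|^2\le|e_j|^2+Ch(h+\nu)$. By (7),

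$$
|e_{j+1}|^2\le(1+Ch)|e_j|^2+Ch(h+\nu+\mu^2).
$$

Iterating proves (3).

*Separated case.* Fix $u^0,d^0$. Replacing $F^1$ by $F(z,u,d^0)$ and $F^2$ by $F(z,u^0,d)-F(z,u^0,d^0)$ only translates the velocity sets. We may thus assume that both terms are continuous, bounded and Lipschitz in $z$.

Let $\pi_j$ be the projection onto the compact convex set $K_j=hF^2(x_j,\mathcal D)$. Choose $d_j$, then $v_j$ as above, and then $u_j$, so that

$$
hF^2(x_j,d_j)=\pi_j(\hat e_j),\qquad hF^1(x_j,u_j)=\int_{t_j}^{t_{j+1}}F^1(x_j,v_j(s))\,ds.
$$

Convexity makes the choice of $u_j$ possible. It also gives $I_j+\pi_j(\hat e_j)\in K_j$, so

$$
\operatorname{dist}(e_j+I_j,K_j)\le|e_j-\pi_j(\hat e_j)|.
$$

Put $p=e_j-\pi_j(e_j)$, $\hat p=\hat e_j-\pi_j(\hat e_j)$ and $q=\pi_j(e_j)-\pi_j(\hat e_j)$. The projection inequality gives $\hat p\cdot q\le0$, and $p-\hat p+q=e_j-\hat e_j$. Hence

$$
|e_j-\pi_j(\hat e_j)|^2=|p+q|^2\le|p|^2+2(p-\hat p)\cdot q+|q|^2\le|p|^2+\nu^2.
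$$

Let $\delta_j=\operatorname{dist}(e_j,K_j)=|p|$. We have $|e_j|\le\delta_j+Ch$, and the Hausdorff distance between $K_j$ and $K_{j+1}$ is at most $Ch^2$. Therefore

$$
\delta_{j+1}\le(\delta_j^2+\nu^2)^{1/2}+Ch(\delta_j+h+\mu).
$$

By (7), $\delta_{j+1}^2\le(1+Ch)\delta_j^2+C\nu^2+Ch(h^2+\mu^2)$. Since $\delta_0\le\mu+Ch$, iterating gives $|e_N|^2\le C(\mu^2+h^2+\nu^2/h)$. This proves (4). ∎

*Proof of Lemma 3.* The idle disturbance is non-anticipative, so $\bar V\ge\ell$.

Conversely, fix an initial state $x$ and $s\in\{\pm1\}$ with $sx_2=-|x_2|$. Mollify $\varphi$ to obtain $\varphi_\delta$ with $|\varphi_\delta-\varphi|\le\delta$, $|\varphi_\delta'|\le1$ and bounded second derivative. Put $\psi(z)=\varphi_\delta(z_1)+sz_2$. Then $\ell_0\le\psi+\delta$ everywhere, and $\psi(x)\le\ell_0(x)+\delta$.

Every gradient of $\psi$ has the form $\lambda=(q,s)$ with $|q|\le1$. For such $\lambda$, some admissible $u$ gives $\lambda\cdot F(u,d)\le0$ for all $d$. In System I take $u=-sq$, and in System II take $u=\lambda/|\lambda|$.

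Apply this rule with sampling period $h$ against any non-anticipative strategy. Then $\psi$ increases by at most $C_\delta h$ in total. Letting $h\to0$ and then $\delta\to0$ gives $\bar V\le\ell$, since truncation is monotone and continuous. ∎

### B. An intermediate lemma

Let $m\ge1$ be an integer, let $n=m^2$, and let $0<\tau\le1/n$. Define blocks $J_k=[(k-1)\tau,k\tau)$ for $k=1,\dots,n$.

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Let $\xi_k$ be the walk that starts at $\xi_0=0$, has steps $\sigma_k/m$, and stops on reaching $\pm1$. Put $p_k=(\xi_k,1)$. On $J_k$ the disturbance uses

$$
d_k=m(\xi_k-\xi_{k-1})\ \text{ in System I},\qquad d_k=p_k/|p_k|\ \text{ in System II}.
$$

After time $n\tau$ it is idle. Set $G=\tau m/2$ in System I and $G=\tau/5$ in System II.

**Lemma 5.** Let $\dot w=F(u,d)$ and $w(0)=c-(0,G)$. Suppose that, for each $k$, the control on $J_k$ is determined by $\sigma_1,\dots,\sigma_{k-1}$. Then $\ell(w(1))\ge0$ for some sequence of signs.

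*Proof.* The walk is a martingale with values in $[-1,1]$, so

$$
\mathbb E\xi_n^2=\sum_{k=1}^n\mathbb E(\xi_k-\xi_{k-1})^2=\frac1n\sum_{k=1}^n\mathbb P(|\xi_{k-1}|<1)\ge\mathbb P(|\xi_n|<1)\ge1-\mathbb E\xi_n^2.
$$

Thus $\mathbb E\xi_n^2\ge1/2$.

Let $X_k$ be the increment of $w$ over $J_k$. It is determined by $\sigma_1,\dots,\sigma_k$, so $\mathbb E[p_n\cdot X_k]=\mathbb E[p_k\cdot X_k]$.

In System I,

$$
p_k\cdot F(u,d_k)=m(\xi_k-\xi_{k-1})^2+d_k(\xi_{k-1}+u).
$$

The last term has mean zero, because $u$ is determined by the earlier signs. Summing over $k$ gives

$$
\mathbb E[p_n\cdot(w(1)-w(0))]=\tau m\,\mathbb E\xi_n^2\ge G.
$$

In System II, $p_k\cdot F(u,d_k)=|p_k|-p_k\cdot u$. Moreover, $\mathbb E[p_k\cdot u]=\mathbb E[p_{k-1}\cdot u]\le\mathbb E|p_{k-1}|$. The sum telescopes, giving

$$
\mathbb E[p_n\cdot(w(1)-w(0))]\ge\tau\big(\mathbb E\sqrt{1+\xi_n^2}-1\big)\ge\tau(\sqrt2-1)\,\mathbb E\xi_n^2\ge G.
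$$

In either system, some sequence of signs therefore gives $p_n\cdot(w(1)-c)\ge0$. Since $G\le1/2$ and $|F_i|\le2$, we have $w(1)-c\in[-4,4]^2$. By (6), $\ell(w(1))\ge p_n\cdot(w(1)-c)\ge0$. ∎

Note that $\bar V(0,w(0))=-G$, by Lemma 3 and (6).

### C. Proof of Theorem 2

In each step we construct signals $u,d$ and paths $w,z$ that satisfy Lemma 4, with $u$ equal to the controller's response. This yields a closed-loop trajectory of (5) for an admissible disturbance signal.

*Step 1: the BRS and full-state controllers.* Start from $c-(0,\varepsilon)$, where $\bar V=-\varepsilon$. Use the idle disturbance, so that $w$ is constant, and take $z(t)=w+(0,\varepsilon t)$.

The resulting $r$ and $(z,y)$ do not depend on $u$, so this is a non-anticipative strategy. It gives $z(1)=c\notin\mathcal S$ for every control. The initial state is thus outside the BRS, and $\eta_{\rm full}\ge\varepsilon$. Sampled laws are full-state controllers, so also $\eta_{\rm samp}(h)\ge\varepsilon$.

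*Step 2: slow-state controllers.* We use the random disturbance of Appendix B and hide each sign for one block. Let $\hat d_k=0$ in System I. Let $\hat d_k=d_{k-1}$ in System II, with $d_0=(0,1)$. In both cases $\hat d_k$ is determined by $\sigma_1,\dots,\sigma_{k-1}$.

Define $\Delta(t)=F(u(t),d_k)-F(u(t),\hat d_k)$ on $J_k$, and $\Delta=0$ outside $[0,n\tau)$. Starting from $w(0)=c-(0,G)$, display the path

$$
z(t)=w(t)-\int_{t-\tau}^t\Delta(s)\,ds.
$$

Equivalently, $z(0)=w(0)$ and

$$
\dot z(t)=F(u(t),\hat d_k)+\Delta(t-\tau)\quad\text{on }J_k, \tag{8}
$$

with $\dot z(t)=\Delta(t-\tau)$ after time $n\tau$.

Equation (8) and the controller determine $(z,u)$ successively, through the blocks and the controller's finitely many update times. By induction on $k$, their restrictions to $J_k$ depend only on $\sigma_1,\dots,\sigma_{k-1}$. Hence Lemma 5 applies. It remains to choose $m$ and $\tau$.

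In System I, take $\tau=\varepsilon$ and $m=\lfloor(2\varepsilon)^{-1/2}\rfloor\ge1$. Here $|\Delta_i|\le1$, so $|w_i-z_i|\le\varepsilon$. Also

$$
G=\frac{\varepsilon m}2\ge\frac{\sqrt\varepsilon}{4\sqrt2}.
$$

In System II, take $m=\lceil(4\varepsilon)^{-1/3}\rceil\le2(4\varepsilon)^{-1/3}$ and $\tau=1/(2m^2)$. The map $\xi\mapsto(\xi,1)/\sqrt{1+\xi^2}$ is 1-Lipschitz, so $|\Delta|\le1/m$. Therefore $|w-z|\le1/(2m^3)\le2\varepsilon$. Also

$$
G=\frac1{10m^2}\ge\frac{\varepsilon^{2/3}}{20}.
$$

In both systems $|\dot z_i|\le3$, so Lemma 4 applies. Moreover, $(n+1)\tau\le2n\tau\le1$, so $z(1)=w(1)$. By Lemma 5 the controller fails from a state with $\bar V=-G$. Thus $\eta_{\rm slow}\ge\varepsilon^\alpha/20$.

*Step 3: the cost of sampling slowly.* For a sampled law, take $z=w$, $\tau=h$ and $m=\lfloor\sqrt N\rfloor\ge\sqrt N/2$. The control on each block is fixed at its start, so Lemma 5 applies. We have $G\ge\sqrt h/4$ in System I and $G=h/5$ in System II. In both cases,

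$$
\eta_{\rm samp}(h)\ge h^\beta/5. \tag{9}
$$

*Step 4: the cost of sampling quickly.* Here the disturbance shows the controller the future of the reduced trajectory:

$$
z(t)=w(t+\varepsilon).
$$

Fix a sampled law $(\kappa_j)$ and let $a=\min\{h,\varepsilon\}$. The disturbance pushes on $[t_j,t_j+a)$ for each sampling time $t_j\in[\varepsilon,1)$, and is idle otherwise.

We construct $w$ backward in time, starting with $w=0$ on $[1,\infty)$. Suppose $w$ is known on $[t_{j+1},\infty)$. It is constant on $[t_j+a,t_{j+1}]$, so it is known on $[t_j+a,\infty)$. This set contains $t_j+\varepsilon$. We may therefore set $u_j=\kappa_j(w(t_j+\varepsilon))$ and integrate $\dot w=F(u_j,d)$ backward to $t_j$.

By construction, $u_j=\kappa_j(z(t_j))$. The path $w$ is constant on $[0,\varepsilon]$, so $z(0)=w(0)$. Since $|F_i|\le2$, we have $|\dot z_i|\le2$, $|w_i-z_i|\le2\varepsilon$ and $z(0)\in[-2,2]^2$. Lemma 4 applies, and the law fails because $z(1)=0\notin\mathcal S$.

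There are at least $N-\varepsilon/h-1$ pushing intervals, and each increases $w_1$ by at least $a/4$. By Lemma 3 and (6),

$$
\bar V(0,z(0))\le w_1(0)\le-\frac a4\Big(N-\frac\varepsilon h-1\Big)\le-\frac14\big(\min\{1,\varepsilon/h\}-2\varepsilon\big).
$$

Together with $\eta_{\rm samp}(h)\ge\varepsilon$, this gives $\eta_{\rm samp}(h)\ge\min\{1,\varepsilon/h\}/6$. Averaging with (9) proves the stated bound.

*Step 5: continuous-time laws.* Fix a Borel law $\kappa$. Let the disturbance be idle on $[0,\varepsilon)$ and push on $[\varepsilon,1)$. Set $w=0$ on $[1,\infty)$ and

$$
w(t)=-\int_t^1F\big(\kappa(s,w(s+\varepsilon)),d^\circ\big)\,ds,\qquad\varepsilon\le t\le1.
$$

Extend $w$ as a constant to $[0,\varepsilon]$. The formula defines $w$ backward in steps of length $\varepsilon$. On each step the integrand is already known, and it is bounded and measurable.

As in Step 4, $z(t)=w(t+\varepsilon)$ is a closed-loop trajectory that starts in $\mathcal Z$ and ends at $0\notin\mathcal S$. Its initial state satisfies

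$$
\bar V(0,z(0))\le w_1(0)\le-\frac{1-\varepsilon}4\le-\frac3{16}.\qquad∎
$$
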